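\documentclass[aps,prx,10pt,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\prob}{Prob}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\ent}{Ent}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\erg}{\mathcal{E}}
\newcommand{\DB}{\mathcal{D}_{\mathrm B}}
\newcommand{\opn}[1]{\Vert #1\Vert_{\mathrm{op}}}
\newcommand{\Lp}[1]{\Vert #1\Vert_{L^p}}

\begin{document}

\title{Optimal concentration of ergotropy under the Hilbert--Schmidt and Bures measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The ergotropy of a Hilbert--Schmidt random state in dimension $d$ is known to concentrate within a width of order $\spr(H)/d$, where $\spr(H)$ is the spectral spread of the Hamiltonian. We determine the optimal concentration law, up to absolute constants, for every finite-dimensional Hamiltonian and for both the Hilbert--Schmidt and the Bures measure. The width is of order $\sigma_H/d$, where $\sigma_H$ is the standard deviation of the energy levels. The probability of a deviation $\ell$ decays exponentially in $d^2\min\{\ell^2/\sigma_H^2,\ell/\spr(H)\}$, with a matching lower bound for $\ell$ up to a fixed fraction of $\spr(H)$. The average is comparable to the mean absolute deviation of the levels. As $d\to\infty$, we find the asymptotic average and prove that the fluctuations are Gaussian, uniformly over all nontrivial Hamiltonians. Along the way we establish L\'evy's lemma for the Bures measure. For qubit Hamiltonians with fixed locality and bounded couplings, the typical ergotropy is a vanishing fraction of $\spr(H)$ whenever the latter diverges.
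\end{abstract}

\maketitle

\section{Introduction}

The work that cyclic unitary driving can draw from a quantum system is bounded by its ergotropy \cite{ABN}, which is the standard measure of the charge of a quantum battery \cite{Campaioli}. For a large battery, it is natural to ask how much charge a typical state holds and how much this amount varies from state to state.

Hovhannisyan, Simon, and Anders \cite{HSA} proved that the ergotropy $\erg$ is Lipschitz continuous in the Bures distance, with constant at most twice the spectral spread $\spr(H)$ of the Hamiltonian. For Hilbert--Schmidt random states in dimension $d$, they deduced that
\begin{align}\label{old}
\prob\big[|\erg-\av{\erg}|>\ell\big]\le 3\exp\Big(-\frac{d^2\ell^2}{50\pi\,\spr(H)^2}\Big).
\end{align}
They studied two further questions numerically. One is whether the average $\av{\erg}$ is a finite fraction of $\spr(H)$. The other is concentration under the Bures measure, for which no analogue of L\'evy's lemma was available.

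In related work, Chakraborty \emph{et al.} \cite{Chakraborty} obtained a Lipschitz bound and upper bounds on the average and the tail for induced measures, all in terms of $\opn{H}$. A trace-distance bound, again in terms of the spread, controls the work lost through imperfect knowledge of the state \cite{Guarnieri}. The mean energy along a single unitary orbit is known to be nearly Gaussian under suitable spectral conditions \cite{Salvia,MeckesMeckes}. The passive energy is constant on an orbit, so those results do not account for its fluctuations.

In this paper, we replace Eq.~\eqref{old} by matching upper and lower bounds, valid for each individual Hamiltonian and for both measures (Theorem~\ref{thm:main}). The upper bounds rest on a state-dependent continuity estimate (Theorem~\ref{thm:cont}) and on L\'evy's lemma for the Bures measure (Theorem~\ref{thm:levy}). We also determine the order of the average, which turns out not to be macroscopic for local qubit Hamiltonians with bounded couplings (Corollary~\ref{cor:local}). Finally, we prove a central limit theorem that needs no assumption on the energy spectrum beyond $H\not\propto\id$ (Theorem~\ref{thm:clt}). The proofs are in the appendices.

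\section{State-dependent continuity of ergotropy}

Throughout, $d\ge2$ and $H$ is not a multiple of the identity. Its eigenvalues are $E_1\le\dots\le E_d$, and those of the state $\rho$ are $\lambda_1\ge\dots\ge\lambda_d$. With the passive state $\rho^\downarrow=\sum_k\lambda_k|E_k\rangle\langle E_k|$, the ergotropy is \cite{ABN}
\begin{align}\label{def}
\erg(\rho)=\max_U\tr[\rho(H-U^\dagger HU)]=\tr[(\rho-\rho^\downarrow)H].
\end{align}
It is unchanged when $H$ is replaced by its traceless part $K=H-(\tr H/d)\id$. Three energy scales will appear:
\begin{align}
m_H=\min_{e\in\mathbb R}\frac1d\sum_k|E_k-e|,\qquad
\sigma_H=\sqrt{\frac{\tr K^2}{d}},\qquad
\spr(H)=E_d-E_1 .
\end{align}
They satisfy $m_H\le\sigma_H\le\spr(H)/2\le\opn{K}\le\spr(H)$.

We write $\|\cdot\|_p$ for Schatten norms. The trace and Hilbert--Schmidt distances are $\frac12\|\rho-\tau\|_1$ and $\|\rho-\tau\|_2$. By Uhlmann's theorem, the Bures distance is
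\begin{align}\label{uhlmann}
\DB(\rho,\tau)=\sqrt{2-2\|\sqrt\rho\sqrt\tau\|_1}
=\min\big\{\|A-B\|_2:\ AA^\dagger=\rho,\ BB^\dagger=\tau\big\},
\end{align}
where $A$ and $B$ are $d\times d$ matrices. The following theorem is proven in Appendix~\ref{app:cont}.

\begin{theorem}\label{thm:cont}
For $e\in\mathbb R$, let $g_e(\rho)=\sqrt{\tr[\rho(H-e)^2]}+\sqrt{\tr[\rho^\downarrow(H-e)^2]}$. For all states $\rho$ and $\tau$,
\begin{align}
|\erg(\rho)-\erg(\tau)|&\le[g_e(\rho)+g_e(\tau)]\,\DB(\rho,\tau),\label{cont1}\\
|g_e(\rho)-g_e(\tau)|&\le2\opn{H-e}\,\DB(\rho,\tau).\label{cont2}
\end{align}
The Lipschitz constants of $\erg$ in the trace and Hilbert--Schmidt distances are exactly
\begin{align}\label{exactL}
L_{\mathrm{Tr}}=2\spr(H),\qquad
L_{\mathrm{HS}}=\Big[\sum_k(E_k-E_{d+1-k})^2\Big]^{1/2}\le2\sqrt d\,\sigma_H .
\end{align}
\end{theorem}

The choice $e=(E_1+E_d)/2$ gives $g_e\le\spr(H)$ and recovers the Bures bound of Ref.~\cite{HSA}. Equation~\eqref{exactL} shows that the trace-distance bound found there is sharp, and it improves the Hilbert--Schmidt bound $\sqrt d\spr(H)$. For concentration, the useful choice is $e=\tr H/d$, because $g_e$ is then of order $\sigma_H$ on typical states.

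\section{L\'evy's lemma for the Bures measure}

From now on, $\rho$ is drawn from the Hilbert--Schmidt (HS) or the Bures (B) measure, that is, from the normalized volume of the corresponding metric. Averages are denoted by $\av{\cdot}$, and $\Lp{f}=\av{|f|^p}^{1/p}$. We also write
\begin{align*}
\ent(f)=\av{f\ln f}-\av f\ln\av f,\qquad
|\nabla f|(\rho)=\limsup_{\tau\to\rho}\frac{|f(\tau)-f(\rho)|}{\DB(\rho,\tau)} .
\end{align*}

\begin{theorem}\label{thm:levy}
Let $n=d^2-1$ for the Bures measure and $n=2d^2-1$ for the Hilbert--Schmidt measure. Let $f$ be a real function of the state that is $L$-Lipschitz in the Bures distance. Then, for all $\ell\ge0$ and $p\ge2$,
\begin{align}
\ent(f^2)&\le\frac2n\av{|\nabla f|^2},\label{lsi}\\
\prob\big[|f-\av f|\ge\ell\big]&\le2e^{-n\ell^2/(2L^2)},\label{levy}\\
\Lp{f-\av f}&\le\sqrt{p/n}\;\Lp{\,|\nabla f|\,}.\label{AS}
\end{align}
\end{theorem}

The Hilbert--Schmidt case is classical, since that measure is the image of the uniform measure on the sphere of purifications. The Bures measure is instead the intrinsic volume of the quotient of this sphere by the unitary group. Such quotients retain the lower bound on sectional curvature, even at their singular points, and known results of metric geometry then apply (Appendix~\ref{app:levy}). On full-rank states, the Ricci tensor of the Bures metric was computed by Dittmann \cite{Dittmann}.

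The numerical fits in Ref.~\cite{HSA} were read as evidence against a bound of the form $e^{-\mathrm{const}\,\ell^2d^2}$ for the Bures measure. Equation~\eqref{levy} shows that such a bound does hold. It applies to the ergotropy of any fixed Hamiltonian with $L=2\spr(H)$. It also applies to the von Neumann entropy, for which $L\le\pi\ln d/\ln2$ when $d\ge5$ \cite{HSA}.

\section{Optimal concentration of ergotropy}

A global Lipschitz constant is set by the worst states, so Eq.~\eqref{levy} can overestimate the fluctuations. Our main result, proven in Appendix~\ref{app:main}, gives their actual size in terms of
\begin{align}
\Psi(p)=\frac{\sqrt p\,\sigma_H}{d}+\frac{p\,\spr(H)}{d^2},\qquad
I(\ell)=d^2\min\Big\{\frac{\ell^2}{\sigma_H^2},\frac{\ell}{\spr(H)}\Big\}.
\end{align}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for every $d\ge2$, every $H\not\propto\id$, and both the Hilbert--Schmidt and the Bures measure.

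(a) The average satisfies $c\,m_H\le\av\erg\le17\,m_H$.

(b) For $2\le p\le d^2$,
\begin{align}\label{moments}
c\,\Psi(p)\le\Lp{\erg-\av\erg}\le13\,\Psi(p).
\end{align}
The upper bound holds for all $p\ge2$.

(c) For $0\le\ell\le c\spr(H)$,
\begin{align}\label{tails}
c\,e^{-CI(\ell)}\le\prob\big[|\erg-\av\erg|\ge\ell\big]\le2e^{-cI(\ell)}.
\end{align}
The upper bound holds for all $\ell\ge0$.
\end{theorem}

Since $\spr(H)\le2\sqrt d\,\sigma_H$, the case $p=2$ says that the standard deviation of the ergotropy is always of order $\sigma_H/d$. Deviations larger than $\spr(H)$ cannot occur, and for smaller ones $I(\ell)\ge d^2\ell^2/\spr(H)^2$. Thus Eq.~\eqref{tails} contains Eq.~\eqref{old} up to constants. In the Gaussian regime $\ell\le\sigma_H^2/\spr(H)$, it gains a factor of order $\spr(H)^2/\sigma_H^2$ in the exponent. The lower bound shows that, in the stated range, only the constants can be improved further.

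\section{Implications for local Hamiltonians}

By Theorem~\ref{thm:main}(a), the ratio $\av\erg/\spr(H)$ stays bounded away from zero if and only if $m_H/\spr(H)$ does. For the Gaussian unitary ensemble, the semicircle law and the convergence of the extreme eigenvalues give $m_H/\spr(H)\to2/(3\pi)$. This proves the nonvanishing average that Ref.~\cite{HSA} observed numerically for that ensemble. The conclusion was extended there to local many-body Hamiltonians, but these behave differently (Appendix~\ref{app:local}).

\begin{corollary}\label{cor:local}
Let $H=\sum_Ph_PP$ act on $N$ qubits, where $P$ runs over the nonidentity Pauli strings supported on at most $r$ sites, and let $\mathfrak h=\max_P|h_P|$. Then $\sigma_H^2=\sum_Ph_P^2$ and, for both measures,
\begin{align}\label{local}
c\,3^{-r}\sigma_H\le\av\erg\le17\sigma_H,\qquad
\frac{\av\erg}{\spr(H)}\le C_r\Big(\frac{\mathfrak h}{\spr(H)}\Big)^{1/(r+1)},
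\end{align}
where $c>0$ is absolute and $C_r$ depends only on $r$.
\end{corollary}

For fixed $r$ and bounded couplings, the typical charge is therefore a vanishing fraction of the maximal charge $\spr(H)$ as soon as the latter diverges. This is true for any geometry and any range of interaction.

Suppose, for instance, that $\sigma_H^2$ and $\spr(H)$ are both of order $N$, as for identical free spins or a homogeneous spin chain. The average ergotropy is then of order $\sqrt N$. Its standard deviation is of order $\sqrt N\,2^{-N}$, whereas Eq.~\eqref{old} gives $O(N2^{-N})$. Since $\erg\ge0$, a deviation of order $N$ can only be upward. Hence, for fixed small $\varepsilon>0$ and large $N$, Eq.~\eqref{tails} gives
\begin{align}
\prob[\erg\ge\varepsilon N]=\exp\big[-\Theta(\varepsilon\,4^N)\big].
\end{align}
In such systems, states with extensive ergotropy are doubly exponentially rare.

\section{Gaussian fluctuations of ergotropy}

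For large $d$ we can describe the limiting distribution itself. Put $\theta=0$ for the Hilbert--Schmidt measure and $\theta=1$ for the Bures measure. The empirical law of the numbers $d\lambda_k$ converges to a law $\nu$ on $[0,b]$, with $b=4$ and $b=3\sqrt3$, respectively. The densities are \cite{SZ}
\begin{align}\label{densities}
\nu_{\mathrm{HS}}(x)=\frac1{2\pi}\sqrt{\frac{4-x}{x}},\qquad
\nu_{\mathrm B}(x)=\frac{1}{2\sqrt3\,\pi}\sinh\Big(\frac23\operatorname{arcosh}\frac{3\sqrt3}{x}\Big).
\end{align}
The law $\nu$ has mean $1$ and variance $1+\theta/2$. Define the decreasing homeomorphism $\gamma:[0,1]\to[0,b]$ by $\nu([\gamma(u),b])=u$. We encode the energy spectrum in the step function
\begin{align}
Q_H(u)=E_{\lceil ud\rceil}-\tr H/d,\qquad 0<u\le1 .
\end{align}
For $q\in L^2(0,1)$, with norm $\|q\|$, let $q_k$ be the mean of $q$ over $[(k-1)/d,k/d]$, and set $F_d(q)=d\sum_kq_k\lambda_k$. Thus $\|Q_H\|=\sigma_H$ and $F_d(Q_H)=d\tr(\rho^\downarrow K)$. The next theorem is proven in Appendix~\ref{app:clt}.

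\begin{theorem}\label{thm:clt}
For either measure, the limit $V(q)=\lim_{d\to\infty}\var F_d(q)$ exists for every $q\in L^2(0,1)$ and defines a bounded nonnegative quadratic form. As $d\to\infty$, uniformly over all $H\not\propto\id$,
\begin{gather}
\av\erg=[1+o(1)]\int_0^1[1-\gamma(u)]\,Q_H(u)\,du,\label{asmean}\\
d^2\var\erg=(1+\theta/2)\,\sigma_H^2+V(Q_H)+o(\sigma_H^2),\label{asvar}\\
\sup_{t\in\mathbb R}\Big|\prob\Big[\frac{\erg-\av\erg}{\sqrt{\var\erg}}\le t\Big]-\Phi(t)\Big|\longrightarrow0,\label{clt}
\end{gather}
where $\Phi$ is the standard normal distribution function. For the Hilbert--Schmidt measure,
\begin{align}\label{VHS}
V(q)=\sum_{k\ge2}\frac{\beta_k^2}{k},\qquad
\beta_k=\frac2\pi\int_0^\pi q\Big(\frac{t-\sin t}{\pi}\Big)\sin t\,\sin kt\,dt .
\end{align}
\end{theorem}

The first term in Eq.~\eqref{asvar} comes from the random eigenbasis of $\rho$ and the second from its random spectrum. The Hamiltonian need not have a limiting density of states. It may have gaps, large degeneracies, or a few outlying levels that carry all of $\sigma_H$. The last case is the delicate one. We handle it by showing that the extreme eigenvalues of $\rho$ contribute negligibly to the variance of the passive energy.

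\section{Discussion and outlook}

Under both measures, three scales of the energy spectrum govern the ergotropy. The mean absolute deviation $m_H$ sets its typical value, $\sigma_H$ sets its Gaussian fluctuations, and $\spr(H)$ sets its exponential tail. These scales are comparable for Gaussian random Hamiltonians, but they separate for large local ones.

We have not optimized the constants in Theorem~\ref{thm:main}, and Theorem~\ref{thm:clt} gives no rate of convergence. For the Bures measure, we have proven that $V$ exists but have not given it in closed form. It would also be interesting to find the best constant in Eq.~\eqref{lsi} for that measure. The order $n\propto d^2$ is optimal, as Theorem~\ref{thm:main}(b) shows for any $H$ with $\sigma_H$ comparable to $\spr(H)$.

\appendix

\section{Continuity bounds}\label{app:cont}

Here we prove Theorem~\ref{thm:cont}. Let $J=H-e$, and let $A$ and $B$ attain the minimum in Eq.~\eqref{uhlmann}. Then $\|JA\|_2^2=\tr(\rho J^2)$, $\|JB\|_2^2=\tr(\tau J^2)$, and
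\begin{align}\label{AB}
\begin{split}
|\tr[J(AA^\dagger-BB^\dagger)]|&=|\mathrm{Re}\tr[(A-B)^\dagger J(A+B)]|\le(\|JA\|_2+\|JB\|_2)\|A-B\|_2,\\
\big|\|JA\|_2-\|JB\|_2\big|&\le\opn J\|A-B\|_2 .
\end{split}
\end{align}
By Mirsky's inequality \cite{Bhatia}, the Euclidean distance between the ordered singular values of $A$ and $B$ is at most $\|A-B\|_2$. In other words, $\|\sqrt{\rho^\downarrow}-\sqrt{\tau^\downarrow}\|_2\le\DB(\rho,\tau)$. Applying Eq.~\eqref{AB} also to the pair $\sqrt{\rho^\downarrow},\sqrt{\tau^\downarrow}$ and adding the results gives Eqs.~\eqref{cont1} and~\eqref{cont2}.

By Eq.~\eqref{def}, $\erg$ is a maximum of linear functionals. These satisfy $\opn{H-U^\dagger HU}\le\spr(H)$. Since $\tr(HU^\dagger HU)\ge\sum_kE_kE_{d+1-k}$, they also satisfy $\|H-U^\dagger HU\|_2\le\|D\|_2$, where
\begin{align*}
D=\sum_k(E_k-E_{d+1-k})|E_k\rangle\langle E_k|,\qquad \|D\|_2\le2\|K\|_2 .
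\end{align*}
This proves the upper bounds in Eq.~\eqref{exactL}. For equality, compare the state $\id/d$, whose ergotropy is zero, with two nearby states. The state $\id/d+\epsilon(|E_d\rangle\langle E_d|-|E_1\rangle\langle E_1|)$ lies at trace distance $\epsilon$ and has ergotropy $2\epsilon\spr(H)$. The state $\id/d+\epsilon D$ lies at Hilbert--Schmidt distance $\epsilon\|D\|_2$. Its passive state is $\id/d-\epsilon D$, so its ergotropy is $2\epsilon\tr(DH)=\epsilon\|D\|_2^2$. \qed

\section{Curvature and the Bures measure}\label{app:levy}

To prove Theorem~\ref{thm:levy}, we use three published results.

(i) The quotient of a round unit sphere by a compact group of isometries is an Alexandrov space of curvature at least $1$. Geodesics in such a space do not branch \cite{BGP}.

(ii) An $n$-dimensional Alexandrov space of curvature at least $1$, with its $n$-dimensional Hausdorff measure, satisfies the curvature-dimension condition $\mathrm{CD}(n-1,n)$ \cite{Petrunin,ZhangZhu}.

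(iii) On a nonbranching $\mathrm{CD}(n-1,n)$ probability space with $n>1$, every Lipschitz function obeys $\ent(f^2)\le(2/n)\av{|\nabla f|^2}$, where $|\nabla f|$ is the local slope \cite[Theorem~1.9]{CM}.

The group $U(d)$ acts isometrically by right multiplication on the sphere $\{A\in\mathbb C^{d\times d}:\|A\|_2=1\}$. Its orbits are the fibers of $A\mapsto AA^\dagger$. By Eq.~\eqref{uhlmann}, the quotient is the set of states with the distance $2\arcsin(\DB/2)$. This distance has the same Lipschitz functions and the same local slopes as $\DB$.

On invertible matrices the action is free, and the quotient is the Bures Riemannian manifold of dimension $d^2-1$. The states of rank $j<d$ form a smooth manifold of dimension $d^2-1-(d-j)^2$. On it, $\rho\mapsto\sqrt\rho$ is smooth, and $\DB(\rho,\tau)\le\|\sqrt\rho-\sqrt\tau\|_2$. These states therefore have zero $(d^2-1)$-dimensional Hausdorff measure. Hence the normalized Hausdorff measure of the quotient is the Bures measure, and (i)--(iii) give Eq.~\eqref{lsi} with $n=d^2-1$.

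The Hilbert--Schmidt measure is the law of $AA^\dagger$ for uniformly distributed $A$ \cite{ZS}. By Eq.~\eqref{uhlmann}, the slope of $A\mapsto f(AA^\dagger)$ is at most $|\nabla f|(AA^\dagger)$. So (iii), applied to the sphere itself, gives Eq.~\eqref{lsi} with $n=2d^2-1$.

The remaining steps are standard. Herbst's argument turns Eq.~\eqref{lsi} into Eq.~\eqref{levy}, and linearizing Eq.~\eqref{lsi} gives $\var f\le\av{|\nabla f|^2}/n$ \cite{Ledoux}. Following Aida and Stroock \cite{AidaStroock}, apply Eq.~\eqref{lsi} to $|f|^{p/2}$ and use H\"older's inequality:
\begin{align*}
\frac{d}{dp}\Lp f^2=\frac{2}{p^2}\Lp f^{2-p}\ent(|f|^p)\le\frac1n\Lp{\,|\nabla f|\,}^2 .
\end{align*}
For centered $f$, integrating from $2$ to $p$ and adding the variance bound yields Eq.~\eqref{AS}. \qed

\section{Average, moments, and tails}\label{app:main}

Here we prove Theorem~\ref{thm:main}. The values of the absolute constants $c$ and $C$ may change from line to line.

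\subsection{Matrix models}

Let $G$ be a $d\times d$ matrix of independent standard complex Gaussians, with $\av{|G_{jk}|^2}=1$, and let $U$ be an independent Haar unitary. Put
\begin{align}
W=TGG^\dagger T^\dagger,\qquad R=\tr W,\qquad \kappa=1-\theta/2,
\end{align}
where $T=\id$ for $\theta=0$ and $T=(\id+U)/2$ for $\theta=1$. Then $\rho=W/R$ has the Hilbert--Schmidt or the Bures law, respectively \cite{ZS,OSZ}. The law of $W$ is unitarily invariant, and its eigenvalues have density proportional to
\begin{align}\label{jpdf}
\prod_kw_k^{-\theta/2}e^{-w_k}\prod_{j<k}\frac{(w_j-w_k)^2}{(w_j+w_k)^\theta}.
\end{align}
For $\theta=0$ this is the Wishart density. For $\theta=1$ we recall the computation of Ref.~\cite{OSZ}. Write $T=(\id-iM)^{-1}$, so that $M$ is Hermitian with density proportional to $\det(\id+M^2)^{-d}$. Given $M$, the density of $W$ is proportional to $\det(\id+M^2)^d\,e^{-\tr[(\id+M^2)W]}$. The determinants cancel, and the Gaussian integral over $M$ leaves $e^{-\tr W}\prod_{j,k}(w_j+w_k)^{-1/2}$, which gives Eq.~\eqref{jpdf}.

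By homogeneity of the nonexponential factors in Eq.~\eqref{jpdf}, $R$ is independent of $\rho$ and has the Gamma law of shape $\kappa d^2$. In particular, $\av R=\kappa d^2$ and $\Lp R\le d^2+p$.

A real standard Gaussian $d\times d$ matrix has expected norm at most $2\sqrt d$ \cite{DS}, so $\av{\opn G}\le\sqrt{8d}$. Gaussian concentration then gives $\av{\opn G^2}\le8d+\frac12\le9d$ and $\Lp{\,\opn G^2}\le C_pd$. Since $R\lambda_1=\opn W\le\opn G^2$, independence implies
\begin{align}\label{lmax}
\av{d\lambda_1}\le18,\qquad \Lp{d\lambda_1}\le2C_p .
\end{align}
Finally, let $\delta=\rho-\id/d$. The known average purities \cite{ZS,SZ} read
\begin{align}\label{purity}
\av{\|\delta\|_2^2}_{\mathrm{HS}}=\frac{d^2-1}{d(d^2+1)},\qquad
\av{\|\delta\|_2^2}_{\mathrm B}=\frac{3(d^2-1)}{2d(d^2+2)} .
\end{align}
Both are at least $3/(5d)$.

\subsection{The average}

Let $a_k=\sum_{j\le k}(\lambda_j-1/d)$. We have $\av\rho=\id/d$, and the minimum defining $m_H$ is attained at a median. Summation by parts therefore gives
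\begin{align}\label{parts}
\av\erg=\sum_{k=1}^{d-1}\av{a_k}(E_{k+1}-E_k),\qquad
m_H=\sum_{k=1}^{d-1}\frac{\min\{k,d-k\}}{d}(E_{k+1}-E_k).
\end{align}
Now $a_k\le(d-k)/d$, and $\av{a_k}\le17k/d$ by Eq.~\eqref{lmax}. This proves the upper bound in (a).

The sequence $a_k$ is concave, vanishes at $k=0$ and $k=d$, and has maximum $\|\delta\|_1/2$. Hence $a_k\ge\frac12\|\delta\|_1\min\{k,d-k\}/d$, and it remains to show that $\av{\|\delta\|_1}\ge c$. Using $\opn\delta\le\lambda_1$, $\|\delta\|_1\le2$, and Eqs.~\eqref{lmax} and~\eqref{purity}, we find
\begin{align*}
\frac3{5d}\le\av{\|\delta\|_1\lambda_1}\le\sqrt{2\av{\|\delta\|_1}\av{\lambda_1^2}}\le\frac Cd\sqrt{\av{\|\delta\|_1}},
\end{align*}
as required.

\subsection{Upper bound on the moments}

Write $X=\erg-\av\erg$ and $g=g_e$ with $e=\tr H/d$. By Jensen's inequality and Eq.~\eqref{lmax},
\begin{align*}
\av g\le\sigma_H+\sqrt{\av{\lambda_1}\tr K^2}\le(1+\sqrt{18})\,\sigma_H .
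\end{align*}
Theorem~\ref{thm:cont} shows that $|\nabla\erg|\le2g$ and that $g$ is $2\spr(H)$-Lipschitz. We apply Eq.~\eqref{AS} twice, a device familiar from higher-order concentration \cite{AW}:
\begin{align*}
\Lp X\le2\sqrt{p/n}\,\Lp g\le2\sqrt{p/n}\,\Big[(1+\sqrt{18})\sigma_H+2\spr(H)\sqrt{p/n}\Big].
\end{align*}
Since $n\ge3d^2/4$, the right-hand side is at most $13\Psi(p)$.

\subsection{Lower bound on the moments}

Let $2\le p\le d^2$. The passive energy depends only on the spectrum $\lambda$, and $\av{\tr(\rho K)\,|\,\lambda}=0$ by unitary invariance. Thus $\tr(\rho K)=X-\av{X\,|\,\lambda}$. Conditional expectation contracts $L^p$, so
\begin{align}\label{low1}
2\Lp X\ge\Lp{\tr(\rho K)}=\frac{\Lp{\tr(WK)}}{\Lp R}\ge\frac{\Lp{\tr(WK)}}{2d^2}.
\end{align}
In the Bures case, averaging over $U$ gives $\av{\tr(WK)\,|\,G}=\frac14\tr(GG^\dagger K)$, because $K$ is traceless. For both measures, therefore,
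\begin{align}\label{low2}
\Lp{\tr(WK)}\ge\frac14\Lp{\tr(GG^\dagger K)}\ge\frac18\Big\Vert\sum_{j,k}K_k\zeta_{jk}\Big\Vert_{L^p}.
\end{align}
Here $K_k$ are the eigenvalues of $K$. In the last step we subtracted an independent copy, so the $\zeta_{jk}$ are independent differences of two unit exponential variables and have density $e^{-|x|}/2$.

We bound the last norm from below in two ways. Conditioning on a single $\zeta_{jk}$ with $|K_k|=\opn K$ shows that it is at least $\opn K\,\Gamma(p+1)^{1/p}\ge c\,p\spr(H)$. Alternatively, represent $\zeta_{jk}=\sqrt{2\xi_{jk}}\,z_{jk}$ with independent unit exponential variables $\xi_{jk}$ and standard normal variables $z_{jk}$. Averaging over the $\xi_{jk}$ leaves a centered normal variable of variance $(\pi/2)d^2\sigma_H^2$. So the norm is also at least $c\sqrt p\,d\,\sigma_H$. Together with Eqs.~\eqref{low1} and~\eqref{low2}, these bounds complete the proof of (b).

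\subsection{Tails}

Take $p=c_1I(\ell)$, with $c_1\le1$ an absolute constant. Then $\Psi(p)\le2\sqrt{c_1}\,\ell$, so $13e\Psi(p)\le\ell$ if $c_1$ is small enough. When $p\ge2$, Markov's inequality gives $\prob[|X|\ge\ell]\le e^{-p}$. When $p<2$, we have $2e^{-p/3}>1$. In both cases the probability is at most $2e^{-c_1I(\ell)/3}$.

For the lower bound, let $c_0$ be the constant in Eq.~\eqref{moments}. Since $\Psi(2p)\le2\Psi(p)$, the Paley--Zygmund inequality for $|X|^p$ gives, for $2\le p\le d^2$,
\begin{align*}
\prob\Big[|X|\ge\frac{c_0}2\Psi(p)\Big]\ge(1-2^{-p})^2\Big(\frac{\Lp X}{\|X\|_{L^{2p}}}\Big)^{2p}\ge\frac12\Big(\frac{c_0}{26}\Big)^{2p}.
\end{align*}
Choose $p=\max\{2,C_1I(\ell)\}$ with $C_1=\max\{1,4/c_0^2\}$. Then $\Psi(p)\ge\sqrt{C_1}\,\ell\ge2\ell/c_0$, and $p\le d^2$ whenever $\ell\le\spr(H)/C_1$. This proves (c). \qed

\section{Local Hamiltonians}\label{app:local}

Corollary~\ref{cor:local} uses two inequalities for Hermitian qubit operators of Pauli degree at most $r$. They are the hypercontractive inequality \cite{MO} and the noncommutative Bohnenblust--Hille inequality \cite{HCP,VZ}:
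\begin{align*}
\frac{\tr H^4}{d}\le9^r\Big(\frac{\tr H^2}{d}\Big)^2,\qquad
\sum_P|h_P|^{2r/(r+1)}\le C_r'\,\opn H^{2r/(r+1)} .
\end{align*}
Here $H$ is traceless, so $\sigma_H^2=\tr H^2/d=\sum_Ph_P^2$. H\"older's inequality gives $\sigma_H^2\le(\tr|H|/d)^{2/3}(\tr H^4/d)^{1/3}$, and hence $\tr|H|/d\ge3^{-r}\sigma_H$. Moreover, $|e|\le\tr|H-e|/d$ for every $e$, which implies $\tr|H|/d\le2m_H$. The first part of Eq.~\eqref{local} now follows from Theorem~\ref{thm:main}(a). The second part follows from the first and from
\begin{align*}
\sigma_H^2\le\mathfrak h^{2/(r+1)}\sum_P|h_P|^{2r/(r+1)}\le C_r'\,\mathfrak h^{2/(r+1)}\spr(H)^{2r/(r+1)} .
\end{align*}
\qed

\section{The central limit theorem}\label{app:clt}

Here we prove Theorem~\ref{thm:clt}. Let $y_1\ge\dots\ge y_d$ be the eigenvalues of $W/(\kappa d)$. Then $y_k=\widehat R\,d\lambda_k$, where $\widehat R=R/(\kappa d^2)$ is independent of $\rho$, has mean $1$, and tends to $1$ in every $L^p$. Define $Y_d(q)=\sum_kq_ky_k$. Since $F_d(q)=\av{Y_d(q)\,|\,\rho}$,
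\begin{align}\label{FY}
\var F_d(q)\le\var Y_d(q).
\end{align}

\subsection{Random-matrix input and the average}

We need two known facts. First, the empirical law of the $y_k$ converges to $\nu$, and $y_1\to b$, in probability. For $\theta=0$ these are the Marchenko--Pastur theorem and the convergence of the largest Wishart eigenvalue \cite{BS}. For $\theta=1$ they follow from strong asymptotic freeness \cite{CollinsMale}: for a self-adjoint polynomial in $U$, $U^\dagger$, and $GG^\dagger/d$, the empirical spectral law converges, and the spectrum converges to the support of the limit. The limit law is identified in Refs.~\cite{SZ,OSZ}.

Monotone functions on a compact interval that converge pointwise to a continuous limit converge uniformly. Together with the moment bounds~\eqref{lmax}, this gives
\begin{align}\label{unif}
\sup_{0<u\le1}|y_{\lceil ud\rceil}-\gamma(u)|\to0,\qquad
\sup_{0<u\le1}|d\lambda_{\lceil ud\rceil}-\gamma(u)|\to0
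\end{align}
in every $L^p$ with $p<\infty$.

Second, traces of polynomials in $GG^\dagger/d$ have convergent covariances and asymptotically vanishing higher cumulants \cite{MS}. This property persists when an independent Haar unitary and its adjoint are adjoined \cite{MSS}. Hence, for both measures and every real polynomial $\varphi$, the centered sum $\sum_k\varphi(y_k)$ converges to a normal law, and its variance converges to the variance of that law.

Equation~\eqref{asmean} already follows. Indeed, $\av\erg=\int_0^1[1-\av{d\lambda_{\lceil ud\rceil}}]Q_H(u)\,du$. Both $\av{d\lambda_{\lceil ud\rceil}}$ and $\gamma(u)$ integrate to $1$, so we may subtract a median from $Q_H$. By Eq.~\eqref{unif}, replacing the former by the latter then costs $o(1)\,m_H$, uniformly in $H$. By Theorem~\ref{thm:main}(a), this is $o(1)\av\erg$.

\subsection{Variance bounds for the ordered spectrum}

\begin{lemma}\label{lem}
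For every polynomial $f$ of the ordered eigenvalues,
\begin{align}\label{poinc}
\var f\le\frac4d\sum_k\Big\langle y_k\Big(\frac{\partial f}{\partial y_k}\Big)^2\Big\rangle .
\end{align}
In particular, $\var Y_d(q)\le72\|q\|^2$. Moreover,
\begin{align}\label{edge}
\lim_{\epsilon\to0}\ \limsup_{d\to\infty}\ \sup\big\{\var Y_d(q):\ \|q\|\le1,\ q=0\text{ on }(\epsilon,1-\epsilon)\big\}=0 .
\end{align}
\end{lemma}

\begin{proof}
Use the variables $s_k=\sqrt{w_k}=\sqrt{\kappa d\,y_k}$ on the convex set $s_1>\dots>s_d>0$. The density~\eqref{jpdf} becomes
\begin{align*}
e^{-\mathcal U(s)}\propto\prod_ks_k^{1-\theta}e^{-s_k^2}\prod_{j<k}(s_j-s_k)\,h(s_j,s_k),\qquad
h(s,t)=\frac{(s-t)(s+t)^2}{(s^2+t^2)^\theta}.
\end{align*}
The function $h$ is log-concave on $s>t>0$. For $\theta=0$ it is a product of positive linear functions. For $\theta=1$ we have $h(s,t)=s\,h(1,t/s)$ and
\begin{align*}
\partial_z^2h(1,z)=\frac{4(z-1)(z^2+4z+1)}{(1+z^2)^3}\le0\qquad(0\le z\le1),
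\end{align*}
so $h$ is positive and concave. Consequently, for $x\in\mathbb R^d$,
\begin{align}\label{hess}
x^{\mathsf T}\mathcal U''(s)\,x\ge2|x|^2+\sum_{j<k}\frac{(x_j-x_k)^2}{(s_j-s_k)^2}.
\end{align}
The Brascamp--Lieb inequality on a convex domain \cite{BL,BobkovLedoux} states that $\var f\le\av{v^{\mathsf T}(\mathcal U'')^{-1}v}$, where $v$ is the gradient of $f$ in $s$. Here $|v|^2=\frac4{\kappa d}\sum_ky_k(\partial f/\partial y_k)^2$. The first term of Eq.~\eqref{hess} thus gives Eq.~\eqref{poinc}. The bound on $\var Y_d(q)$ follows from $\av{y_1}\le18$ and $\sum_kq_k^2\le d\|q\|^2$.

For Eq.~\eqref{edge}, it suffices to treat the two edges separately. If $q$ is supported in $[1-\epsilon,1]$, then Eq.~\eqref{poinc} gives $\var Y_d(q)\le4\av{y_{\lceil(1-\epsilon)d\rceil}}$. This tends to $4\gamma(1-\epsilon)$ as $d\to\infty$, and $\gamma(1-\epsilon)\to0$ as $\epsilon\to0$.

Now let $q$ be supported in $[0,\epsilon]$, and put $j=\lceil\epsilon d\rceil$ and $m=\lceil\sqrt\epsilon\,d\rceil$. The gradient $v$ of $Y_d(q)$ is supported on the first $j$ coordinates, and $|v|^2\le8y_1$. Let $\Pi$ be the orthogonal projection onto the vectors that are supported on the first $m$ coordinates and have zero sum. Keeping only pairs among these coordinates in Eq.~\eqref{hess} gives
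\begin{align*}
\mathcal U''\ge2\id+\frac{m}{(s_1-s_m)^2}\Pi,\qquad\text{so}\qquad
(\mathcal U'')^{-1}\le\frac12(\id-\Pi)+\frac{(s_1-s_m)^2}{m}\Pi .
\end{align*}
By the Cauchy--Schwarz inequality, $|(\id-\Pi)v|^2=(\sum_kv_k)^2/m\le(j/m)|v|^2$. Therefore
\begin{align*}
\var Y_d(q)\le8\Big\langle y_1\Big[\frac j{2m}+\frac dm\big(\sqrt{y_1}-\sqrt{y_m}\big)^2\Big]\Big\rangle
\ \xrightarrow{d\to\infty}\
8b\Big[\frac{\sqrt\epsilon}2+\frac{\big(\sqrt b-\sqrt{\gamma(\sqrt\epsilon)}\big)^2}{\sqrt\epsilon}\Big].
\end{align*}
Both densities in Eq.~\eqref{densities} behave as a positive multiple of $\sqrt{b-x}$ near $b$. Hence $b-\gamma(u)=O(u^{2/3})$, and the limit is $O(\epsilon^{1/6})$.
\end{proof}

\subsection{The passive energy}

We first fix $q\in L^2(0,1)$. Extending a central limit theorem beyond polynomials by a Poincar\'e inequality is a known method \cite{AZ}, which we adapt to ordered eigenvalues. For a polynomial $\varphi$, Eqs.~\eqref{poinc} and~\eqref{unif} give
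\begin{align}\label{linearize}
\limsup_{d\to\infty}\var\Big[Y_d(q)-\sum_k\varphi(y_k)\Big]
\le\limsup_{d\to\infty}\frac4d\sum_k\av{y_k[q_k-\varphi'(y_k)]^2}
\le4b\,\|q-\varphi'\circ\gamma\|^2 .
\end{align}
Since $\gamma$ is a homeomorphism, the functions $\varphi'\circ\gamma$ are dense in $L^2(0,1)$. It follows that $\var Y_d(q)$ converges to a bounded quadratic form $\widetilde V(q)$, and that the centered $Y_d(q)$ converges to the normal law of that variance.

Let $e_d=\sum_kq_k\av{\lambda_k}$, which tends to $e_\infty=\int_0^1q\gamma\,du$. Then
\begin{align*}
Y_d(q-e_d)=\widehat R\,[F_d(q)-\av{F_d(q)}],\qquad \var Y_d(e_d-e_\infty)\to0 .
\end{align*}
Because $\widehat R$ is independent of $\rho$ and tends to $1$, the centered $F_d(q)$ is asymptotically normal, and its variance tends to $V(q)=\widetilde V(q-e_\infty)$.

For $\theta=0$, write $\varphi(2+2\cos t)=\sum_k\alpha_k\cos kt$. The limiting variance of $\sum_k\varphi(y_k)$ is $\frac14\sum_kk\alpha_k^2$ \cite{CD}. We have $\gamma((t-\sin t)/\pi)=2+2\cos t$, so $q=\varphi'\circ\gamma$ has $\beta_k=k\alpha_k/2$. Thus $\widetilde V(q)=\sum_{k\ge1}\beta_k^2/k$, first for these $q$ and then for all $q$ by continuity. The same substitution gives $e_\infty=\beta_1$. Subtracting this constant from $q$ removes the term $k=1$ and leaves the others unchanged, which proves Eq.~\eqref{VHS}.

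Next, take any sequence of Hamiltonians with $d\to\infty$, normalized so that $\sigma_H=1$, and write $Q^{(d)}$ for $Q_H$. These functions are monotone and have unit norm, so $|Q^{(d)}(u)|\le\min\{u,1-u\}^{-1/2}$. By Helly's selection theorem, a subsequence converges pointwise on $(0,1)$ to some $q$ with $\|q\|\le1$. The convergence also holds in $L^2(\epsilon,1-\epsilon)$ for every $\epsilon>0$.

Split $Q^{(d)}-q$ into its part on $(\epsilon,1-\epsilon)$, whose norm tends to zero, and the remainder, whose norm is at most $2$. Apply Lemma~\ref{lem} and Eq.~\eqref{FY} to each part, and let $d\to\infty$ and then $\epsilon\to0$. This gives $\var F_d(Q^{(d)}-q)\to0$. Both bounds of the lemma pass to the limit form $V$, so also $V(Q^{(d)}-q)\to0$. Along the subsequence, we conclude that
\begin{align}\label{passive}
F_d(Q^{(d)})-\av{F_d(Q^{(d)})}\Rightarrow\mathcal N(0,V(q)),\qquad
\var F_d(Q^{(d)})\to V(q),\qquad V(Q^{(d)})\to V(q).
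\end{align}

\subsection{The initial energy}

Condition on the spectrum of $\rho$. Then $\Xi=\tr(\rho K)=\tr(\delta K)$, where $\delta$ is a fixed traceless matrix conjugated by a Haar element of $SU(d)$. Its approximate normality is known \cite{MeckesMeckes}. We include a short proof by the eigenfunction method of Ref.~\cite{Meckes} to display the uniformity in $K$. Averages in this subsection are conditional on the spectrum.

Equip $SU(d)$ with the Hilbert--Schmidt metric. The Laplacian of $\Xi$ is $-2d\,\Xi$, and its squared gradient is $\Lambda=\|[K,\delta]\|_2^2$. Integration by parts gives $2d\av{\Xi f(\Xi)}=\av{\Lambda f'(\Xi)}$ for Lipschitz $f$. Together with the irreducibility of the adjoint representation, this yields
\begin{align}\label{condvar}
\frac{\av\Lambda}{2d}=\av{\Xi^2}=\frac{\|K\|_2^2\|\delta\|_2^2}{d^2-1}.
\end{align}
By Stein's lemma, the total variation distance between $\Xi/\sqrt{\av{\Xi^2}}$ and a standard normal variable is at most $2\sqrt{\var\Lambda}/\av\Lambda$.

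The gradient of $\Lambda$ has length at most $8\sqrt\Lambda\,\opn K\opn\delta$. Since $SU(d)$ has Ricci curvature $d/2$, its Poincar\'e inequality gives $\var\Lambda\le(128/d)\opn K^2\opn\delta^2\av\Lambda$. By Eq.~\eqref{condvar} and $\opn K\le\|K\|_2$, the total variation distance is therefore at most
\begin{align}\label{tv}
16\,\opn\delta/\|\delta\|_2 .
\end{align}

\subsection{Completion of the proof}

We return to the subsequence of Eq.~\eqref{passive}, with $\sigma_H=1$. By Eq.~\eqref{unif}, $d\opn\delta$ is bounded in probability, and $d\|\delta\|_2^2\to1+\theta/2$ in $L^1$. Hence the bound~\eqref{tv} tends to zero in probability. By Eq.~\eqref{condvar}, the law of $d\,\Xi$ conditional on the spectrum thus converges in probability to $\mathcal N(0,1+\theta/2)$, and $\var(d\,\Xi)\to1+\theta/2$. Now
\begin{align*}
d\,(\erg-\av\erg)=d\,\Xi-\big[F_d(Q^{(d)})-\av{F_d(Q^{(d)})}\big].
\end{align*}
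The bracket depends only on the spectrum, so the two terms are uncorrelated and asymptotically independent. By Eq.~\eqref{passive}, the left-hand side converges to a normal law of variance $1+\theta/2+V(q)\ge1$, and its variance converges to the same number.

This proves Eqs.~\eqref{asvar} and~\eqref{clt} along the subsequence, with uniformity in $t$ following from the continuity of $\Phi$. Every sequence of Hamiltonians with $d\to\infty$ contains such a subsequence, so both statements hold uniformly in $H$. \qed

\end{document}
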